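# Minimax Robust Designs for M-Estimated Models with Unstructured Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Wiens (2026) proved that M-estimates in an approximately linear model are asymptotically normal when the errors are i.i.d. and the model error has size κ/√n, with κ fixed. We remove both restrictions. Our errors are functions of a Gaussian vector whose covariance matrix has largest eigenvalue at most λ, with no stationarity, mixing or cluster structure. For bounded monotone scores and a spectrum bounded away from zero, their conclusion holds, with the appropriate covariance matrix, if λ = o(n^{1/2}), κ = o(n^{1/3}) and λκ² = o(n). Each of these conditions is necessary. For smooth scores we also let the number of parameters grow. On the larger range λ + κ² = o(n) we evaluate the maximum of the true integrated mean squared error. The Least Squares designs are then asymptotically minimax among all implementable designs if λ is an integer, is at most 2, or diverges.

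**Keywords:** asymptotics; finite design space; Gaussian copula; misspecified model; regression design; robustness against dependence.

## 1. Introduction and summary

An experimenter who distrusts the fitted response and the error distribution has little reason to trust that the errors are independent. For Least Squares (LS) this causes no difficulty, since the loss involves only two moments. Wiens (2024) showed that the minimax designs of Wiens (2018) remain minimax when the error covariance matrix is known only to have bounded norm.

Hu and Wiens (2026), henceforth HW, took up the design problem for M-estimates. Their Theorem 1, which follows earlier work of Wiens (1996), gives asymptotic normality for i.i.d. errors, twice differentiable scores and model errors of order $n^{-1/2}$. They discuss dependence through the linear representation obtained under independence, and point out that this constrains the covariances of the scores rather than those of the errors. Their loss is computed from the moments of the limit law.

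Existing limit theory under dependence relies on structure. Koul (1992) treats stationary long memory errors, Cui, He and Ng (2004) spatial errors, and Wu (2007) stationary causal processes. For sums of functions of Gaussian arrays, Bardet and Surgailis (2013) dispense with stationarity but require powers of the correlations to be summable and to decay with the lag. For independent clusters, Hansen and Lee (2019) require cluster sizes $o(\sqrt n)$. Growing numbers of parameters are studied by Mammen (1989) and Lei, Bickel and El Karoui (2018) under independence, and by Gauss and Nagler (2024) under mixing as well.

Here the errors are generated by a latent Gaussian vector, and only the spectrum of its covariance matrix is constrained. In §2.1 we extend Theorem 1 of HW to such errors, to discontinuous scores, and to model errors that need not shrink. In §2.2 we determine exactly how much dependence and model error their bias formula tolerates. In §2.3 we allow many parameters. In §2.4 we maximize the true loss, and in §3 we obtain the minimax designs. Examples and limitations are in §4. All proofs are collected in the Appendix.

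## 2. Minimax robustness of design

### 2.1. Asymptotic theory

Runs are made at points $x_1,\dots,x_n$, not necessarily distinct, of a design space $\chi$ with $N$ points. With $p$ regressors $f$, the observations are
$$Y_i=f^T(x_i)\theta_0+\tau(x_i)+\varepsilon_i .$$
Let $\Upsilon(\kappa)$ be the class of model errors satisfying
$$\sum_{x\in\chi}f(x)\tau(x)=0,\qquad \sum_{x\in\chi}\tau^2(x)\le\kappa^2/n .$$
The design $\xi_n$ is the empirical distribution of the $x_i$. Put
$$M_n=\frac1n\sum_i f(x_i)f^T(x_i),\qquad b_n=\frac1n\sum_i f(x_i)\tau(x_i),\qquad a_i=(nM_n)^{-1/2}f(x_i),$$
where $M_n$ is always assumed non-singular. Then $\sum a_ia_i^T=I_p$, and $h=\max_i|a_i|^2$ is the maximum leverage. We write $ch_{\min}$ and $ch_{\max}$ for extreme eigenvalues.

The errors are
$$\varepsilon_i=g(Z_i),\qquad Z_i\sim N(0,I_k),\qquad C=\operatorname{cov}[Z_1,\dots,Z_n]\preceq\lambda I, \tag{1}$$
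where the $Z_i$ are jointly Gaussian and $g$ is measurable. Necessarily $\lambda\ge1$. This includes:

- i.i.d. errors with any distribution ($C=I$);
- Normal errors with any correlation matrix, and any Gaussian copula with a common marginal ($k=1$);
- correlated Normal effects combined with independent heavy-tailed noise or outliers;
- MA($q$) errors with arbitrary i.i.d. innovations ($k=\lambda=q+1$).

By *Normal errors* we mean $k=1$ and $g(z)=z$.

The estimate $\hat\theta_n$ is any measurable minimizer of $\sum\rho(Y_i-f^T(x_i)\theta)$, where $\rho(x)=\int_0^x\psi$. As in the proof of HW, scale is treated as known and absorbed into $\psi$. The functions $\psi$ and $g$ are fixed, and so is $p$ except in §2.3. Everything else may depend on $n$. We use the following conditions.

**C1)** The score $\psi$ is weakly increasing and takes both signs, and $E\psi^2(\varepsilon+t)<\infty$ for all $t$. On a compact interval $\mathcal I$ with $0$ in its interior, $\mu(t)=E\psi(\varepsilon+t)$ has a positive Lipschitz derivative, and $\operatorname{var}\psi(\varepsilon+t)>0$.

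**C2)** There is $\theta_*$ such that $e_i=\tau(x_i)-f^T(x_i)(\theta_*-\theta_0)$ satisfy $\sum f(x_i)\mu(e_i)=0$ and stay in a fixed compact subset of the interior of $\mathcal I$.

**C3)** For a fixed $\gamma\in[0,1)$ we have $C\succeq\gamma I$. With $G\sim N(0,I_k)$ and $m(w,t)=E\psi(g(w+\sqrt\gamma\,G)+t)$, either

- (a) $\gamma>0$, $\psi$ is bounded, and $m$ is Lipschitz in $t\in\mathcal I$, uniformly in $w$; or
- (b) $\gamma=0$, and $m$ has a bounded Lipschitz gradient on $\mathbb R^k\times\mathcal I$.

**Remark 1.** Condition C2) defines the target of the estimate and does not require $\tau$ to be small. The Lipschitz condition in C3a) holds for every $g$ if $\psi$ is Lipschitz, as Huber's score is. With Normal errors it holds for every bounded $\psi$, including the sign score of $L_1$ estimation. Condition C3b) holds for Normal errors and all scores admitted by HW.

Define
$$S=\sum_i a_i\psi(\varepsilon_i+e_i),\qquad V=\operatorname{cov}[S],\qquad v=ch_{\min}V,\qquad \Gamma=\sum_i\mu'(e_i)a_ia_i^T .$$

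**Theorem 1.** *Assume C1) and C2). Suppose that either*

*(i) $\lambda h\to0$ and $\lambda/v$ is bounded, or*

*(ii) C3) holds and $\lambda^2h/v\to0$.*

*Then*
$$\sqrt n\,V^{-1/2}\,\Gamma M_n^{1/2}(\hat\theta_n-\theta_*)\xrightarrow{d}N(0,I_p).$$
*If $C\succeq\gamma I$ for a fixed $\gamma>0$, then $v$ is bounded away from zero. In particular, under C3a) it suffices that $\lambda^2h\to0$.*

For independent errors, (i) asks only that $h\to0$. Together with Lemma A.4 it gives Theorem 1 of HW whenever their limit is non-degenerate. No limiting design, compact parameter space or derivative of $\psi$ is needed.

### 2.2. Range of validity of the Least Squares bias

From now on $g$ and $\psi$ are odd. Put $d=\mu'(0)$ and
$$\sigma_M^2=\frac{E\psi^2(\varepsilon)}{d^2},\qquad S_0=\sum_ia_i\psi(\varepsilon_i),\qquad \Omega=\frac{\operatorname{cov}[S_0]}{d^2},\qquad \tilde\theta_n=\theta_0+M_n^{-1}b_n .$$
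For independent errors $\Omega=\sigma_M^2I_p$, and the conclusion of HW is
$$\sqrt n\,\Omega^{-1/2}M_n^{1/2}(\hat\theta_n-\tilde\theta_n)\xrightarrow{d}N(0,I_p). \tag{2}$$
In (2) the bias is that of LS and the covariance is free of $\tau$. These are the two features on which the design theory rests.

Call a sequence of designs *regular* if $\chi$ and $f$ are fixed and $ch_{\min}M_n$ is bounded away from zero. Then $h\asymp1/n$. Given $\gamma$ and sequences $\lambda,\kappa$, say that (2) holds *uniformly* if it holds for all sequences $\tau\in\Upsilon(\kappa)$ and $\gamma I\preceq C\preceq\lambda I$.

**Theorem 2.** *Let the designs be regular. Assume C1), C3a) and $\mu(t)=dt+O(|t|^3)$ as $t\to0$.*

*(i) Statement (2) holds uniformly if*
$$\lambda=o(n^{1/2}),\qquad \kappa=o(n^{1/3}),\qquad \lambda\kappa^2=o(n). \tag{3}$$

*(ii) Suppose also that the errors are Normal, that $\mu'''(0)\ne0$, and that $\xi_n\to\xi_*$, where $\xi_*$ has more than $2p$ support points at which $f\neq0$. Then (2) holds uniformly only if all three conditions in (3) hold.*

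For Normal errors $\mu'''(0)=(2\pi)^{-1/2}\int(x^2-1)e^{-x^2/2}\,d\psi(x)$, which is negative for Huber's score and the sign score. The third condition in (3) is not implied by the other two. It arises because model error destroys the symmetry by which correlated errors can cancel.

### 2.3. Many parameters

For smooth scores, the leverage condition $\lambda^2h\to0$ survives when $p$ grows.

**Theorem 3.** *Assume C1) and C3b), and let $p$, $\chi$, $f$ and $\tau\in\Upsilon(\kappa)$ vary freely with $n$. If $h(\lambda\log n+\kappa^2)\to0$, then for any sequence of unit vectors $u$,*
$$\sqrt n\,u^TM_n^{1/2}(\hat\theta_n-\tilde\theta_n)=d^{-1}u^TS_0+O_p\big(\sqrt h\,(\lambda+\kappa^2)\big).$$
*If also $h(\lambda+\kappa^2)^2=o(u^T\Omega u)$, then the left side divided by $(u^T\Omega u)^{1/2}$ tends in law to $N(0,1)$.*

Suppose that $h\asymp p/n$, $\kappa$ is bounded, $ch_{\min}C$ is bounded away from zero and $\lambda\ge\log n$. Then all contrasts are asymptotically normal if $p=o(n/\lambda^2)$. This order cannot be improved, as is seen by applying Case 1 of §A.2 to one cell of a balanced one-way layout.

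### 2.4. Minimax design theory

Let $\chi$ and $f$ be fixed, with $N>p$. Our loss is the maximum of the true integrated mean squared error,
$$\mathcal L(\xi_n)=\sup_{\tau\in\Upsilon(\kappa),\ C\preceq\lambda I}\ \sum_{x\in\chi}E\Big[\big(\tau(x)-f^T(x)(\hat\theta_n-\theta_0)\big)^2\Big].$$
No lower bound is placed on $C$.

Let $F$ have rows $f^T(x)$, $x\in\chi$, and let the columns of $Q$ be an orthonormal basis of its column space. For a design $\xi$, with $D=\operatorname{diag}(\xi)$, put
$$R=Q^TDQ,\qquad U=R^{-1}Q^TD^2QR^{-1},\qquad J_s(\xi)=s\,\sigma_M^2\operatorname{tr}R^{-1}+\kappa^2ch_{\max}U .$$
The criterion in Theorem 2 of HW is $J_1$.

Let $\varrho(t)$ be the correlation of $\psi(g(Z_1))$ and $\psi(g(Z_2))$ when $\operatorname{cov}[Z_1,Z_2]=tI_k$. Define
$$s_-=s_+=1+\varrho(\lambda-1)\quad(1\le\lambda\le2),\qquad s_-=\lfloor\lambda\rfloor,\ \ s_+=\lambda\quad(\lambda>2).$$

**Theorem 4.** *Assume C1), that $\psi$ is bounded, that $E|\varepsilon|^\delta<\infty$ for some $\delta>0$, and that $\lambda+\kappa^2=o(n)$.*

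*(i) For regular designs,*
$$(1-o(1))J_{s_-}(\xi_n)\le n\mathcal L(\xi_n)\le(1+o(1))J_{s_+}(\xi_n).$$

*(ii) For all sequences of designs, regular or not, $n\mathcal L(\xi_n)\ge(1-o(1))\min_\xi J_{s_-}(\xi)$.*

Thus the formula for the loss remains valid well beyond the range (3) in which (2) holds.

## 3. Construction of minimax designs

Let $\xi^{\rm LS}$ minimize $J_{s_+}$. Equivalently, it minimizes
$$(1-\nu)\operatorname{tr}R^{-1}+\nu\,ch_{\max}U,\qquad \nu=\kappa^2/(s_+\sigma_M^2+\kappa^2).$$
This is the LS problem of Wiens (2018), so no new algorithm is required.

**Corollary 1.** *Under the conditions of Theorem 4, let $\xi_n^{\rm LS}$ be $n$-run designs with $\max_x|\xi_n^{\rm LS}(x)-\xi^{\rm LS}(x)|\to0$. Then*
$$\mathcal L(\xi_n^{\rm LS})\le(1+o(1))\,\frac{s_+}{s_-}\,\inf_{\xi_n}\mathcal L(\xi_n).$$
*In particular these designs are asymptotically minimax if $\lambda\le2$, if $\lambda$ is an integer, or if $\lambda\to\infty$.*

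## 4. Examples and discussion

Consider stationary Normal errors with spectral density bounded below and lag-$j$ correlations $O(j^{-\alpha})$, $0<\alpha<1$. Then $\lambda=O(n^{1-\alpha})$. For bounded $\kappa$ and $\alpha>1/2$, Theorem 2 gives (2) for every regular design and every run order. Theorem 4 applies for every $\alpha$. It also covers equicorrelated Normal errors whose common correlation tends to zero.

For $L_1$ estimation with Normal errors, $\sigma_M^2=\pi/2$ and $\varrho(t)=(2/\pi)\arcsin t$. If $\lambda\le2$, the coefficient of $\operatorname{tr}R^{-1}$ in the maximum loss is therefore $\pi/2+\arcsin(\lambda-1)$, against $\lambda$ for LS. At $\lambda=3/2$ the ratio is $4\pi/9\simeq1.40$, compared with $1.57$ under independence.

Some limitations remain. For fixed non-integer $\lambda>2$ we have only bracketed the maximum loss, and guarantee a design efficiency of $\lfloor\lambda\rfloor/\lambda$. We have not treated estimated scale. Finally, (1) is not meant to contain all mixing or causal processes, so our results complement those of Wu (2007).

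## Appendix: Proofs

Constants $K,c>0$ do not depend on $n$ and may change from line to line.

We use Theorem 1(i) of Chen, Dafnis and Paouris (2015). If the covariance matrix of jointly Gaussian centred vectors $X_1,\dots,X_n$ is at most $\lambda$ times its block diagonal part, then for measurable $\phi_i\ge0$,
$$E\prod\phi_i(X_i)\le\prod\big(E\phi_i^\lambda(X_i)\big)^{1/\lambda}. \tag{A.1}$$
With Hoeffding's lemma this gives, for $|\phi_i|\le B_i$,
$$E\exp\sum\big(\phi_i(X_i)-E\phi_i(X_i)\big)\le\exp\Big(\frac\lambda2\sum B_i^2\Big). \tag{A.2}$$
Applying (A.1) to $e^{t\phi_i}$ and letting $t\to0$ gives, first for bounded and then for square integrable $\phi_i$,
$$\operatorname{var}\sum\phi_i(X_i)\le\lambda\sum\operatorname{var}\phi_i(X_i). \tag{A.3}$$
For (A.3) see also Guo and Zhang (2022).

If $C\succeq\gamma I$ we write $Z_i=W_i+\sqrt\gamma\,G_i$, where the $G_i$ are i.i.d. $N(0,I_k)$ and independent of the Gaussian vector $W$. This is a familiar device; see for instance Barber and Kolar (2018). The three inequalities hold for $W$, with $\lambda/(1-\gamma)$ in place of $\lambda$.

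The Hermite expansion gives $\operatorname{var}E[\phi(Z_i)|W]\le(1-\gamma)\operatorname{var}\phi(Z_i)$. Hence
$$V\succeq E\operatorname{cov}[S|W]\succeq\gamma\min_{t\in\mathcal I}\operatorname{var}\psi(\varepsilon+t)\,I_p, \tag{A.4}$$
and likewise for $\operatorname{cov}[S_0]$.

By monotonicity, $E|\psi(\varepsilon+t)-\psi(\varepsilon+t')|=|\mu(t)-\mu(t')|$. By domination, $t\mapsto\psi(\varepsilon+t)$ is then uniformly continuous from $\mathcal I$ into $L^2$. We refer to this as *$L^2$-continuity*. In particular the minimum in (A.4) is positive.

Let $\mathcal D(X)$ be the Wasserstein-1 distance from $X$ to the Normal law with the same mean and variance. The first lemma is a second order Poincaré inequality in the sense of Chatterjee (2009). We prove it by martingale embedding, an idea used by Eldan, Mikulincer and Zhai (2020).

**Lemma A.1.** *Let $(X_1,\dots,X_n)$ be centred Gaussian with covariance at most $\lambda I$. If each $\nabla\phi_i$ is $B$-Lipschitz, then $\mathcal D(\sum\phi_i(X_i))\le\lambda B$.*

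*Proof.* Write the sum as $\Phi(\omega_1)$, where $\omega$ is a standard multivariate Brownian motion and $\nabla\Phi$ is $\lambda B$-Lipschitz. Let $\eta_t=E[\nabla\Phi(\omega_1)|\omega_t]$. By Itô's formula and Lévy's characterization,
$$\Phi(\omega_1)-E\Phi(\omega_1)=\int_0^1\eta_t^Td\omega_t=\int_0^1|\eta_t|\,d\omega'_t$$
for a scalar Brownian motion $\omega'$.

With $\sigma_t^2=E|\eta_t|^2$, the variable $\int_0^1\sigma_t\,d\omega'_t$ is Normal with the same variance. The mean square difference between the two integrals is
$$\int_0^1 2\sigma_t(\sigma_t-E|\eta_t|)\,dt\le2\int_0^1\operatorname{var}|\eta_t|\,dt .$$
Since $|\eta_t|$ is a $\lambda B$-Lipschitz function of $\omega_t$, the Gaussian Poincaré inequality gives $\operatorname{var}|\eta_t|\le t\lambda^2B^2$. □

**Lemma A.2.** *If $\gamma I\preceq C\preceq\lambda I$ with $0<\gamma<1$, and the $\phi_i$ are measurable with $|\phi_i|\le B$, then $\mathcal D(\sum\phi_i(Z_i))\le K_\gamma\lambda B$.*

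*Proof.* The function $\bar\phi_i(w)=E\phi_i(w+\sqrt\gamma G)$ has Hessian $\gamma^{-1}E[\phi_i(w+\sqrt\gamma G)(GG^T-I)]$, of norm at most $2B/\gamma$. By Lemma A.1, $\mathcal D(\sum\bar\phi_i(W_i))\le2\lambda B/\gamma$.

Given $W$, the remainder $\sum(\phi_i(Z_i)-\bar\phi_i(W_i))$ has independent centred terms bounded by $2B$. Its conditional variance is $T=\sum T_i(W_i)$, with $0\le T_i\le B^2$. The $L^1$ Berry–Esseen theorem bounds $\mathcal D$ of an independent centred sum by a constant times the sum of third absolute moments divided by the variance (Chen, Goldstein and Shao 2011, Ch. 4). So the conditional law of the remainder is within $KB$ of $N(0,T)$.

By (A.3), $\operatorname{var}T\le K\lambda B^2ET$, whence $E|\sqrt T-\sqrt{ET}|\le K\sqrt\lambda\,B$. We may thus replace the remainder by an $N(0,ET)$ variable independent of $W$, at a cost of $K\sqrt\lambda\,B$. The triangle inequality completes the proof. □

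**Lemma A.3.** *Let $\Lambda_n$ be random convex functions on $\mathbb R^p$ with subgradients $-\Psi_n$. Suppose that, for each fixed $u$,*
$$\Psi_n(u)=X_n-\Gamma_nu+o_p(1),$$
*where $X_n=O_p(1)$ and the non-random symmetric matrices $\Gamma_n$ have eigenvalues in $[c,K]$. Then minimizers $\hat u_n$ satisfy $\Gamma_n\hat u_n=X_n+o_p(1)$.*

*Proof.* We have $\Lambda_n(u)-\Lambda_n(0)=-\int_0^1u^T\Psi_n(tu)\,dt$, with a monotone integrand. Upper and lower Riemann sums show that this equals $-u^TX_n+u^T\Gamma_nu/2+o_p(1)$. Pass to subsequences along which $\Gamma_n$ converges. The Basic Corollary of Hjort and Pollard (1993) states that the minimizer of a convex function with such a pointwise expansion is within $o_p(1)$ of that of the quadratic. □

Put $\tilde e_i=\tau(x_i)-f^T(x_i)M_n^{-1}b_n$, so that $\sum f(x_i)\tilde e_i=0$.

**Lemma A.4.** *Assume C1), $\mu(0)=0$, regular designs and $r=\max|\tau|\to0$. Then C2) holds for large $n$, $\max|e_i|=O(r)$, and*
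$$\theta_*-\tilde\theta_n=\big(dM_n+O(r)\big)^{-1}\frac1n\sum_if(x_i)\big(\mu(\tilde e_i)-d\tilde e_i\big)=O(r^2).$$

*Proof.* We have $\max|\tilde e_i|=O(r)$. The map $\zeta\mapsto-n^{-1}\sum f(x_i)\mu(\tilde e_i-f^T(x_i)\zeta)$ is the gradient of a convex function whose Hessian is at least $cI$ on a fixed ball about $0$. At $\zeta=0$ the map is $O(r^2)$, because $\sum f(x_i)\tilde e_i=0$. It therefore has a zero $\zeta=\theta_*-\tilde\theta_n=O(r^2)$. Integrating the Hessian from $0$ to $\zeta$ gives the formula. □

### A.1. Proof of Theorem 1

The assertion about $v$ is (A.4). By (A.3), $V\preceq K\lambda I$, so $\lambda h\to0$ in both cases. Define
$$\hat\beta=\sqrt nM_n^{1/2}(\hat\theta_n-\theta_*),\qquad \Psi(\beta)=\sum_i a_i\psi(\varepsilon_i+e_i-a_i^T\beta).$$
Then $-\Psi$ is a subgradient of the criterion, $\Psi(0)=S$ and $ES=0$. On any ball $|\beta|\le K\sqrt\lambda$, the shifts $a_i^T\beta$ tend to zero uniformly, and C1) gives
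$$|E\Psi(\beta)+\Gamma\beta|\le K\sum|a_i|(a_i^T\beta)^2\le K\lambda\sqrt h. \tag{A.5}$$

For fixed $u$, (A.3) and $L^2$-continuity show that $\Psi(\sqrt\lambda u)-S$ has covariance $o(\lambda)$. Lemma A.3, applied to $\Psi(\sqrt\lambda u)/\sqrt\lambda$, yields
$$\Gamma\hat\beta=S+o_p(\sqrt\lambda). \tag{A.6}$$
This has used only C1), C2) and $\lambda h\to0$.

For a unit vector $u$ we can write $u^TV^{-1/2}S=\sum c_i\psi(\varepsilon_i+e_i)$, where $\sum c_i^2\le1/v$ and $c_i^2\le h/v$.

*Case (i).* The functions $\psi(g(\cdot)+t)$, $t\in\mathcal I$, form a compact subset of Gaussian $L^2$. Given $\alpha>0$, each lies within $\alpha$ of one of finitely many smooth, compactly supported functions. By (A.3) and Lemma A.1,
$$\mathcal D(u^TV^{-1/2}S)\le2\alpha\sqrt{\lambda/v}+K_\alpha\lambda\sqrt{h/v}.$$
Let $n\to\infty$ and then $\alpha\to0$. It follows that $V^{-1/2}S\to N(0,I_p)$ in law, and (A.6) completes this case.

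*Case (ii).* Lemma A.2 under C3a), or Lemma A.1 under C3b), gives $\mathcal D(u^TV^{-1/2}S)\le K\lambda\sqrt{h/v}\to0$. It remains to improve the remainder in (A.6) to $o_p(\sqrt v)$.

Let $W=Z$ if $\gamma=0$, and put
$$\bar\Psi(\beta)=E[\Psi(\beta)|W]=\sum_i a_im(W_i,e_i-a_i^T\beta),\qquad \bar S=\bar\Psi(0).$$
The terms of $\bar\Psi(\beta)-\bar\Psi(\beta')$ are bounded by $B_i=K|a_i||a_i^T(\beta-\beta')|$, and $\sum B_i^2\le Kh|\beta-\beta'|^2$. By (A.2), the centred process has sub-Gaussian increments with scale $K\sqrt{\lambda h}\,|\beta-\beta'|$. By Dudley's entropy bound, its expected oscillation over a ball of radius $K\sqrt\lambda$ in $\mathbb R^p$ is $O(\lambda\sqrt h)$. With (A.5) we get, for every $K$,
$$\sup_{|\beta|\le K\sqrt\lambda}|\bar\Psi(\beta)-\bar S+\Gamma\beta|=O_p(\lambda\sqrt h)=o_p(\sqrt v). \tag{A.7}$$

For fixed $u$, the point $\beta_u=\Gamma^{-1}\bar S+\sqrt v\,u$ is a function of $W$ and is $O_p(\sqrt\lambda)$. Consider
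$$\Psi(\beta_u)-\bar\Psi(\beta_u)-(S-\bar S).$$
Under C3b) this vanishes, as does $S-\bar S$. Under C3a) it is, given $W$, a sum of independent centred terms. As $\psi$ is bounded and monotone, its conditional second moment is at most
$$K\sum_i|a_i|^2\,\big|m(W_i,e_i-a_i^T\beta_u)-m(W_i,e_i)\big|=O_p(\sqrt{\lambda h})=o_p(1).$$
In this case also $v\ge c$ and $S-\bar S=O_p(1)$.

Under either condition, therefore,
$$\Psi(\beta_u)/\sqrt v=(S-\bar S)/\sqrt v-\Gamma u+o_p(1).$$
Lemma A.3 gives $\Gamma\hat\beta-\bar S=S-\bar S+o_p(\sqrt v)$, as required. □

### A.2. Proof of Theorem 2

*Sufficiency.* Here $r\le\kappa/\sqrt n\to0$, so Lemma A.4 and Theorem 1(ii) apply. Both $S$ and $S_0$ are centred. Conditioning on $W$, and applying (A.3) to the conditional mean, gives
$$E|S-S_0|^2=O(r+\lambda r^2)\to0 .$$
Since $V_0=d^2\Omega\succeq cI$ by (A.4), it follows that $V_0^{-1/2}VV_0^{-1/2}\to I_p$. Also $(\Gamma-dI)\hat\beta=O_p(r\sqrt\lambda)=o_p(1)$. By Lemma A.4 and the expansion of $\mu$,
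$$\sqrt n(\theta_*-\tilde\theta_n)=O(\sqrt n\,r^3)=O(\kappa^3/n)\to0 .$$
These three facts convert the conclusion of Theorem 1 into (2).

*Necessity.* Let $\chi_*$ be the set of support points of $\xi_*$ at which $f\ne0$. Let $\mathcal N$ be the space of functions $e$, vanishing off $\chi_*$, with $\sum\xi_*fe=0$. Its dimension is $|\chi_*|-p>|\chi_*|/2$. We claim that some $e^\circ\in\mathcal N$ has
$$\sum_x\xi_*(x)f(x)e^\circ(x)^3\ne0. \tag{A.8}$$

If not, $\mathcal N$ is closed under cubes and hence, by polarization, under triple products. Suppose that non-zero $e,e'\in\mathcal N$ have minimal supports that intersect. Then $e^2e'\in\mathcal N$ forces these supports to be equal, so $e$ and $e'$ are proportional. Vectors of minimal support span $\mathcal N$, and each such support has at least two points. Thus $\dim\mathcal N\le|\chi_*|/2$, a contradiction.

Let $\tau^\circ$ be the projection of $e^\circ$ on the orthogonal complement of the columns of $F$. Its weighted residual $\tau^\circ-f^TM_n^{-1}b_n$ tends to $e^\circ$. In particular $\tau^\circ\ne0$, and we rescale so that $\sum_x\tau^\circ(x)^2=1$.

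Fix $x^\circ$ with $e^\circ(x^\circ)\ne0$. Put $w=\lim M_n^{-1/2}f(x^\circ)\ne0$ and $\bar\psi(t)=E\psi(t+\sqrt\gamma G)$. The function $\bar\psi$ is odd, bounded and strictly increasing, with bounded derivatives of all orders. If (3) fails, then one of the following cases holds along a subsequence, for some fixed $\alpha>0$.

*Case 1: $\lambda\ge\alpha\sqrt n$.* Take $\tau=0$. Give $\ell=\lfloor\alpha\sqrt n\rfloor$ runs at $x^\circ$ the errors $W_1+\sqrt\gamma G_i$, with a common $W_1\sim N(0,1-\gamma)$, and let all other errors be independent. The spectrum of $C$ lies in $[\gamma,\ell]$.

Since $\ell\sqrt h$ is bounded, $L^2$-continuity gives $\Psi(u)=S_0-du+o_p(1)$, with $S_0=O_p(1)$. By Lemma A.3,
$$d\hat\beta=S_0+o_p(1)\xrightarrow{d}N(0,d^2\sigma_M^2I_p)+\alpha\,\bar\psi(W_1)\,w,$$
with independent summands. The second is bounded and non-degenerate, so by Cramér's decomposition theorem the limit is not Normal. Since $\Omega$ has a non-singular limit, (2) fails.

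*Case 2: $\kappa\ge\alpha n^{1/3}$.* Take $C=I$ and $\tau=\alpha n^{-1/6}\tau^\circ$. Theorem 1 gives $\hat\beta\to N(0,\sigma_M^2I_p)$ in law. But Lemma A.4 and (A.8) give
$$\sqrt n\,M_n(\theta_*-\tilde\theta_n)\to\frac{\alpha^3\mu'''(0)}{6d}\sum_x\xi_*(x)f(x)e^\circ(x)^3\ne0 .$$
So the centring in (2) is wrong.

*Case 3: the first two conditions of (3) hold, but $\lambda\kappa^2\ge\alpha^2n$.* Then $\lambda\to\infty$. Take $\tau=\alpha\lambda^{-1/2}\tau^\circ$. Divide the runs at $x^\circ$, apart from fewer than $\ell$ of them, into independent blocks of size $\ell=2\lfloor\lambda/2\rfloor$. In block $j$ use the errors $\pm W_j+\sqrt\gamma G_i$, half with each sign, where $W_j\sim N(0,1-\gamma)$. All other errors are independent. Again the spectrum lies in $[\gamma,\ell]$.

Condition on the $W_j$. The expected conditional covariances of $S$ and $S_0$ are bounded and differ by $o(1)$. The conditional mean of $S_0$ is zero. Let $e\sim\alpha\lambda^{-1/2}e^\circ(x^\circ)$ be the common value of the $e_i$ at $x^\circ$. Block $j$ contributes
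$$\frac{\ell}{2\sqrt n}\big(\bar\psi(W_j+e)-\bar\psi(W_j-e)\big)M_n^{-1/2}f(x^\circ)$$
to the conditional mean of $S$. There are asymptotically $n\xi_*(x^\circ)/\ell$ blocks. Hence $V_0$ is bounded and
$$V-V_0\to\alpha^2\xi_*(x^\circ)\,e^\circ(x^\circ)^2\operatorname{var}[\bar\psi'(W_1)]\,ww^T\ne0 .$$
Theorem 1(ii) applies, with $\Gamma\to dI$ and $\sqrt n(\theta_*-\tilde\theta_n)\to0$. So the covariance in (2) is wrong. □

### A.3. Proof of Theorem 3

In this proof constants do not depend on $p$. A dot denotes differentiation of $m(z,t)$ in $t$, so that $E\dot m(Z_i,0)=d$. Let $L$ bound the gradient of $m$ and its Lipschitz constant, and put $c_i=u^Ta_i$. The vector $\tilde e$ is the LS residual of $(\tau(x_i))$, and $h\ge1/n$. Hence
$$\sum c_i\tilde e_i=0,\qquad |\tilde e|\le\kappa,\qquad \max|\tilde e_i|\le2\kappa\sqrt h .$$

*Step 1: a strongly convex modification.* Choose $t_0>0$ with $[-t_0,t_0]$ in the interior of $\mathcal I$ and $Lt_0\le d/4$. Let $\pi$ be smooth and odd, with $\pi(t)=t$ for $|t|\le t_0/2$, $|\pi|\le t_0$, $0\le\pi'\le1$ and $\pi''$ bounded. Define
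$$m_1(z,t)=m(z,\pi(t))+L(t-\pi(t)).$$
This function is odd in $(z,t)$, has a bounded Lipschitz gradient, and satisfies $\dot m_1(z,t)\ge\dot m(z,0)-d/4$.

For $z=(z_1,\dots,z_n)$ put
$$H_0(z)=\sum\dot m(z_i,0)a_ia_i^T,\qquad \mathcal G=\{z:\|H_0(z)-dI\|<d/2\}.$$
The set $\mathcal G$ is open and symmetric. For $z\in\mathcal G$ and $s\in[0,1]$, consider the equation
$$\sum_i a_im_1(z_i,y_i)=0,\qquad y_i=s\tilde e_i-a_i^T\beta .$$
The matrix $H=\sum\dot m_1(z_i,y_i)a_ia_i^T$ is at least $(d/4)I$ for all $\beta$. So there is a unique solution $\beta(z,s)$. It is continuously differentiable, and $\beta(\cdot,0)$ is odd. For any vector $w$,
$$\nabla_{z_i}(w^T\beta)=(a_i^TH^{-1}w)\nabla_zm_1(z_i,y_i),\qquad \partial_s(w^T\beta)=\sum_i(a_i^TH^{-1}w)\,\dot m_1(z_i,y_i)\,\tilde e_i . \tag{A.9}$$
In particular $|\nabla_z(w^T\beta)|\le K|w|$ and $|\partial_s\beta|\le K\kappa$.

*Step 2: rotation.* We use the method of Maurey and Pisier (Pisier 1986). Let $Z'$ be an independent copy of $Z$, and let $Z(\vartheta)=Z\cos\vartheta+Z'\sin\vartheta$. Let $\mathcal E$ be the event that this whole ellipse lies in $\mathcal G$. The joint law of $Z(\vartheta)$, $dZ(\vartheta)/d\vartheta$ and $1_{\mathcal E}$ does not depend on $\vartheta$.

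The path $H_0(Z(\vartheta))$ is absolutely continuous. Given $Z(\vartheta)$, its derivative is almost surely $\sum\zeta_ia_ia_i^T$, with $\zeta$ centred Gaussian and $\operatorname{cov}[\zeta]\preceq L^2\lambda I$. By Jensen's inequality, the expected norm is largest when this covariance equals $L^2\lambda I$.

For i.i.d. standard Normal $\zeta_i$ and symmetric $p\times p$ matrices $A_i$, one has $E\|\sum\zeta_iA_i\|\le(2\|\sum A_i^2\|\log2p)^{1/2}$ (Tropp 2015, Theorem 4.1.1). Here $\|\sum|a_i|^2a_ia_i^T\|\le h$, so the expected length of the path is at most $K\sqrt{\lambda h\log2p}\to0$. This also bounds $E\|H_0(Z)-dI\|\le E\|H_0(Z)-H_0(Z')\|$. Thus $P(\mathcal E)\to1$.

Let $\Phi$ be odd and continuously differentiable on $\mathcal G$. Integrating along the ellipse from $Z$ to $-Z$ gives $\|1_{\mathcal E}\Phi(Z)\|_q\le2\|1_{\mathcal E}\nabla\Phi(Z)^TZ'\|_q$ for $q\ge1$. Conditioning on $Z$, we obtain
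$$\|1_{\mathcal E}\Phi(Z)\|_q\le K\sqrt{q\lambda}\,\sup_{\mathcal G}|\nabla\Phi|,\qquad \|1_{\mathcal E}\Phi(Z)\|_1\le K\sqrt\lambda\,\big\|1_{\mathcal E}|\nabla\Phi(Z)|\big\|_2 . \tag{A.10}$$
The second bound uses $E[1_{\mathcal E}|\nabla\Phi^TZ'|\mid Z]\le P(\mathcal E|Z)^{1/2}\sqrt\lambda\,|\nabla\Phi|$.

Apply the first bound to $a_i^T\beta(z,0)$, with $q=2$ and with $q=\log n$. This gives
$$E\big[1_{\mathcal E}(a_i^T\beta(Z,0))^2\big]\le K\lambda h,\qquad \max_i|a_i^T\beta(Z,0)|=O_p(\sqrt{\lambda h\log n}). \tag{A.11}$$
As $s$ varies, each $y_i$ moves by at most $K\kappa\sqrt h$. So, with probability tending to one, all $|y_i|<t_0/2$ at $s=1$. The modification is then inactive near $\beta(Z,1)$, which is consequently a strict local minimizer of the original convex criterion. Therefore
$$\beta(Z,1)=\sqrt nM_n^{1/2}(\hat\theta_n-\tilde\theta_n).$$

*Step 3: linearization.* Put
$$\Delta(z,s)=|(H_0-dI)u|+\Big(\sum c_i^2y_i^2\Big)^{1/2}.$$
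We have $|H^{-1}u-u/d|\le K|(H-dI)u|\le K\Delta$. Hence, with $\nabla$ the full gradient in $(z,t)$,
$$\sum_i\big|(a_i^TH^{-1}u)\nabla m_1(z_i,y_i)-d^{-1}c_i\nabla m(z_i,0)\big|^2\le K\Delta^2 . \tag{A.12}$$
By (A.3), $E|(H_0(Z)-dI)u|^2\le K\lambda\sum c_i^2|a_i|^2\le K\lambda h$. With (A.11), this gives $E[1_{\mathcal E}\Delta^2(Z,0)]\le K\lambda h$.

Apply the second bound in (A.10) to $\Phi(z)=u^T\beta(z,0)-d^{-1}\sum c_im(z_i,0)$. By (A.9) and (A.12),
$$u^T\beta(Z,0)=d^{-1}u^TS_0+O_p(\lambda\sqrt h).$$
The same two displays give
$$\Big|u^T\beta(Z,1)-u^T\beta(Z,0)-d^{-1}\sum c_i\tilde e_i\,\dot m(Z_i,0)\Big|\le K\kappa\sup_s\Delta(Z,s)=O_p\big(\kappa\sqrt{\lambda h}+\kappa^2\sqrt h\big).$$
The sum on the left has mean zero and, by (A.3), variance at most $K\lambda h\kappa^2$. This proves the representation.

Finally, $\mathcal D(u^TS_0)\le K\lambda\sqrt h$ by Lemma A.1, and the asymptotic normality follows. □

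### A.4. Proof of Theorem 4

*Step 1: moments.* Take regular designs and any admissible sequences $\tau$ and $C$. Lemma A.4 and (A.6) apply. We show that
$$E|\hat\theta_n-\theta_*|^4=O(\lambda^2/n^2). \tag{A.13}$$
Write $f_i=f(x_i)$. By convexity, $|\hat\theta_n-\theta_*|\le y$ whenever
$$\frac1n\sum_i(u^Tf_i)\,\psi(\varepsilon_i+e_i-y\,u^Tf_i)<0\quad\text{for all unit vectors }u. \tag{A.14}$$

For $y$ below a fixed $y_0$, the left side has mean at most $-cy$. For each $x\in\chi$, consider
$$\frac1n\sum_{i:\,x_i=x}\big(\psi(\varepsilon_i+e_i-t)-\mu(e_i-t)\big),\qquad |t|\le y\max|f| .$$
By (A.2), at any given $t$ this exceeds $\alpha y$ in absolute value with probability at most $2\exp(-c\alpha^2ny^2/\lambda)$. If it does not do so on a grid of mesh $\alpha y$, then monotonicity bounds it by $K\alpha y$ throughout. Choosing $\alpha$ small gives
$$P(|\hat\theta_n-\theta_*|>y)\le Ke^{-cny^2/\lambda},\qquad 0<y\le y_0 .$$

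For large $y$, choose $t_1>0$ with $\psi(t_1)>0$. Suppose that $\alpha y\ge\max(t_1,\max|e_i|)$ and that fewer than $\alpha n$ errors exceed $\alpha y$ in absolute value. Each term of (A.14) with $|\varepsilon_i|\le\alpha y$ and $|u^Tf_i|\ge3\alpha$ is at most $-|u^Tf_i|\psi(t_1)$. The other terms contribute at most $K\alpha$ to $n^{-1}\sum|u^Tf_i|$, which is itself at least $c$. As $\psi$ is bounded, (A.14) holds if $\alpha$ is a small enough constant.

Let $P_y=P(|\varepsilon|>\alpha y)\le Ky^{-\delta}$. Apply (A.1) with $\phi_i=P_y^{-1/\lambda}$ on $\{|\varepsilon_i|>\alpha y\}$ and $\phi_i=1$ elsewhere. By Markov's inequality, the probability of at least $\alpha n$ exceedances is at most $(2P_y^\alpha)^{n/\lambda}$. Hence, for a fixed $y_1\ge2$,
$$P(|\hat\theta_n-\theta_*|>y)\le y^{-cn/\lambda},\qquad y\ge y_1 .$$
Integrate these tail bounds, using the bound at $y_0$ on $[y_0,y_1]$. Since $n/\lambda\to\infty$, we obtain (A.13).

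*Step 2: the loss.* By (A.3) and $L^2$-continuity, $E|S-S_0|^2=o(\lambda)$. Also $\Gamma\to dI$ and $\sqrt n(\theta_*-\tilde\theta_n)=O(\kappa r)$. By (A.13) and (A.2), the variables $|\hat\beta|^2/\lambda$ and $|S_0|^2/\lambda$ are uniformly integrable for large $n$. Thus (A.6) gives
$$E\big|\sqrt n(\hat\theta_n-\tilde\theta_n)-d^{-1}M_n^{-1/2}S_0\big|^2=o(\lambda+\kappa^2).$$
With $A=F^TF$, it follows that $n$ times the integrated mean squared error equals
$$n\Big\{\sum_x\tau^2(x)+b_n^TM_n^{-1}AM_n^{-1}b_n\Big\}+\operatorname{tr}\big(M_n^{-1/2}AM_n^{-1/2}\Omega\big)+o(\lambda+\kappa^2). \tag{A.15}$$
The remainder is uniform, since the sequences were arbitrary.

The first term depends only on $\tau$. By Theorem 2 of HW its maximum over $\Upsilon(\kappa)$ is $\kappa^2ch_{\max}U$. The second depends only on $C$, and $\operatorname{tr}AM_n^{-1}=\operatorname{tr}R^{-1}$.

*Step 3: least favourable dependence.* For $\lambda>2$ or $\lambda=1$, (A.3) gives $\Omega\preceq s_+\sigma_M^2I$. For $1<\lambda\le2$, put
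$$t=\lambda-1,\qquad \phi=\psi\circ g,\qquad \bar\phi(z)=E\phi(\sqrt t\,z+\sqrt{1-t}\,G).$$
Let $Z^*$ be centred Gaussian with covariance $(\lambda I-C)/t$, which has identity diagonal blocks. Then $E\bar\phi^2(Z_i^*)=\varrho(t)E\phi^2$.

For $i\ne j$, the vectors $\sqrt tZ_i^*+\sqrt{1-t}\,G_i$ and $\sqrt tZ_j^*+\sqrt{1-t}\,G_j$ have the joint law of $(Z_i,-Z_j)$. As $\phi$ is odd, $E\bar\phi(Z_i^*)\bar\phi(Z_j^*)=-E\phi(Z_i)\phi(Z_j)$. Hence, for any constants $c_i$,
$$\operatorname{var}\sum c_i\phi(Z_i)+\operatorname{var}\sum c_i\bar\phi(Z_i^*)=(1+\varrho(t))\,E\phi^2\sum c_i^2 .$$
So again $\Omega\preceq s_+\sigma_M^2I$.

For the lower bound, group the runs at each design point into independent blocks. If $\lambda\le2$, use pairs with cross-covariance $(\lambda-1)I_k$. If $\lambda>2$, use blocks of $\lfloor\lambda\rfloor$ runs sharing the same $Z_i$. At most one block at each point is incomplete, so $\Omega=s_-\sigma_M^2(I+O(\lambda/n))$.

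Finally, $U\succeq I$, $\operatorname{tr}R^{-1}\ge p$ and $s_-\ge\lambda/2$. Hence $J_{s_-}\ge c(\lambda+\kappa^2)$, and (A.15) proves (i).

*Step 4: irregular designs.* Pass to a subsequence along which $\xi_n\to\xi_*$ and $\kappa^2/\lambda$ converges in $[0,\infty]$. If $\lim M_n$ is non-singular, (i) applies.

The uniform design shows that $\min J_{s_-}\le s_-\sigma_M^2Np+\kappa^2$, while always $n\mathcal L\ge\kappa^2$. This settles the case $\kappa^2/\lambda\to\infty$. In the remaining case $\min J_{s_-}=O(\lambda)$ and $\lim M_n$ is singular. It suffices to show that $n\mathcal L(\xi_n)/\lambda\to\infty$.

Let $u\neq0$ be a null vector of $\lim M_n$. The number of runs with $u^Tf_i\ne0$ is positive and is $o(n)$. Take $\tau=0$. At each design point use independent blocks of $\lfloor\lambda\rfloor$ identical errors, with at most one smaller block. The number $B$ of blocks with $u^Tf\ne0$ is then $o(n/\lambda)$.

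For these blocks, let $w_j$ be proportional to $|u^Tf|$ times the block size, with $\sum w_j^2=1$. Let $\varepsilon'_j$ be the block error multiplied by the sign of $u^Tf$. Fix $K_0$ and put $y=K_0\sqrt{\lambda/n}$.

The right derivative of the criterion at $\hat\theta_n$, in the direction $u$, is non-negative. If $|f^T(x)(\hat\theta_n-\theta_0)|<y$ for all $x$, monotonicity and oddness of $\psi$ therefore imply
$$X=\sum_jw_j\psi(\varepsilon'_j-y)\le0 .$$
Let $X_0=\sum w_j\psi(\varepsilon'_j)$. Then $X-X_0$ has mean $O(y\sqrt B)\to0$ and, by $L^2$-continuity, variance tending to zero.

The variable $X_0$ is symmetric, with variance $E\psi^2(\varepsilon)>0$ and bounded fourth moment. By the Paley–Zygmund inequality, $P(X_0>c)\ge c$, with $c$ not depending on $K_0$. Hence $\mathcal L(\xi_n)\ge(c-o(1))K_0^2\lambda/n$. As $K_0$ is arbitrary, (ii) follows. □

### A.5. Proof of Corollary 1

The uniform design has $U=I$, and every design has $U\succeq I$. Comparison with the uniform design thus gives $\operatorname{tr}R^{-1}(\xi^{\rm LS})\le Np$. So the designs $\xi_n^{\rm LS}$ are regular, and by uniform continuity $J_{s_+}(\xi_n^{\rm LS})\sim\min J_{s_+}$. Since $\min J_{s_+}\le(s_+/s_-)\min J_{s_-}$, the result follows from the two parts of Theorem 4. □
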